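# Which Hyper-triples Compose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper-triples can specify a library by laws, such as idempotence or associativity, that relate several of its calls. We ask when this style of specification survives layering. If a module is built on a library known only through such laws, do finitely many hyper-triples about the module suffice to verify its clients? We study stateless libraries, laws stated with equalities, and data-independent modules.

We first take libraries and modules to be deterministic and terminating, and let modules also consult private Boolean functions on data. We characterize exactly the specifications for which the answer is always yes, among those that are equational or concern only one-argument methods. Idempotence qualifies and associativity does not. We also show that one comparator qualifies and two do not. For modules that may be non-deterministic, we characterize all qualifying specifications. Finally, we show that a running example of the Logic for Hyper-triple Composition has a correct client that no bounded-arity specification of its calls can justify.

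## 1 Introduction

Generic code rarely depends on what its parameters compute. A sorting routine needs a transitive comparator, and a parallel fold needs an associative operator. These requirements are hypersafety properties [4]. They are written as *hyper-triples*, Hoare triples that relate several runs at once [19].

The Logic for Hyper-triple Composition (LHC) of D'Osualdo, Farzan and Dreyer [7] lets such triples serve both as assumptions and as goals, at different arities. This suggests a method for layered programs. Assume hyper-triples about a library, prove hyper-triples about the layer built on it, and verify the layer's clients from those alone. The method needs proof rules, which LHC supplies. It also needs suitable intermediate triples to *exist*.

**Example 1.1.** Section 5.1 of [7] considers the following program, with `i` and `r` initially 0 and the result in `r`:

```
f(n, y) ≜ while i < n do (r := op(r, y); i := i + 1)
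```

Here `op` is deterministic, terminating, associative and commutative, and `op(0,0) = 0`. Suppose a module exports `f` and keeps `op` private. It can offer many laws, for instance $f(m,f(n,y))=f(mn,y)$ for $m,n\ge 0$. Yet no collection of laws of bounded arity justifies a certain correct one-loop client (Theorem 5.1). This holds even for infinitely many laws with arbitrary assertions.

No new proof rule can repair such a failure. We therefore ask: **which assumptions about a library guarantee that every layer over it can again be specified by hyper-triples?** We say that such assumptions *compose*.

We study layers that only copy data, compare it for equality, and pass it to the library. The key observation is that, for deterministic terminating code, the answer depends on the shapes the library can impose on data. If the library can arrange data in long chains, a layer can hide a fact that is visible only along a whole chain. If the shapes are well-quasi-ordered, one finite specification of the layer serves all its clients. We prove that these two cases are exhaustive for equational assumptions and for assumptions about one-argument methods.

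The paper is organized as follows:

- Section 2 illustrates the main ideas on small examples.
- Sections 3 and 4 fix the model and state the characterizations.
- Section 5 returns to Example 1.1 and delimits the results.
- Sections 6 and 7 discuss earlier work and open questions.

The longer proofs are in the appendices.

## 2 Overview

### 2.1 Impostors

Let $t$ be a deterministic terminating function on data, and let $h$, *src* and *dst* be private Boolean functions. Consider a layer exporting

$$\mathit{step}(x,y)\triangleq (y=t(x))\wedge(h(x)\Rightarrow h(y)),$$
$$\mathit{start}(x)\triangleq \mathit{src}(x)\wedge h(x),\qquad \mathit{stop}(x)\triangleq \mathit{dst}(x)\wedge\neg h(x).$$

No client can walk from a *start* value to a *stop* value, because $h$ holds all along the walk.

Now imagine a fake layer with a single such walk, of length greater than $k$. Any $k$ of its calls miss some step, and they can be explained by letting $h$ become false at that step. The fake therefore satisfies every valid hyper-triple about $k$ calls. We call it an *impostor*. Since there is one for every $k$, no bounded arity suffices.

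### 2.2 Auxiliary Calls

Long walks in the client are not fatal by themselves. Suppose a layer exports the strict order *lt* of a comparator, and a client relies on the absence of cycles. Transitivity and irreflexivity suffice. From $\mathit{lt}(x,y)$ and $\mathit{lt}(y,z)$, the proof makes the auxiliary call $\mathit{lt}(x,z)$ and shortens the cycle. In LHC this is the job of the projection rule, which requires the auxiliary call to terminate.

We show that finitely many laws, together with termination, suffice for *every* deterministic data-independent layer over a comparator. The same holds over an idempotent function. Adding idempotence to the assumptions of Section 2.1 thus removes the problem for all these layers at once.

### 2.3 Non-determinism

Suppose instead that *lt* may answer "unknown" whenever it likes. Auxiliary calls now prove nothing, and a long cycle is an impostor. For layers that may be non-deterministic, we show that the only assumptions that compose are, in effect, unary Hoare triples with finitely many unknown constants.

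## 3 Preliminaries

### 3.1 Contracts

*Data values* are integers, used as names, and a *renaming* is a permutation of them. *Control values* range over fixed finite sets. A signature has finitely many methods, whose arguments and results are data or control values.

An *invocation* is a method with its arguments, and a *call* is an invocation with its results. A *behaviour* is a set of calls. An invocation may return any result that the behaviour lists, and diverges if there is none.

A *call triple* is a hyper-triple $\{P\}\,[1:m_1(\bar x_1),\dots,n:m_n(\bar x_n)]\,\{Q\}$, with $n\ge1$, whose assertions concern only arguments and results. It forbids certain sets of at most $n$ calls.

**Definition 3.1 (Contract).** A *contract* of arity $k$ consists of finitely many call triples of arity at most $k$, and a list of methods declared *projectable*. Its assertions are Boolean combinations of data equalities and tests on control values. A *model* is a behaviour that contains no forbidden set and has a result for every invocation of a projectable method. A contract is *deterministic* if it makes every method deterministic and projectable.

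There are finitely many equality patterns on $k$ calls. Hence every renaming-closed family of nonempty sets of at most $k$ calls is the forbidden family of some contract. We consider only contracts that have a model.

### 3.2 Layers

Programs are those of [7], extended with calls. The expression `*` chooses a value, and `assume b` diverges unless `b` holds.

**Definition 3.2 (Layer).** A *layer* $L$ over a contract $\Sigma$ implements a second signature by programs that call the methods of $\Sigma$. Variables are initialized before use. Data values are only copied, compared for equality, chosen by `*`, or exchanged with calls. We write $L[R]$ for the behaviour of $L$ over the model $R$.

A *deterministic layer* over a deterministic contract does not use `*` and always terminates. It may additionally call finitely many *tags*, which are arbitrary total functions from data to Booleans. For such layers, a model includes an interpretation of the tags.

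Tags represent parameters such as filter predicates. The map $R\mapsto L[R]$ is monotone and commutes with renamings.

### 3.3 Interfaces

A *goal* is a hyper-triple about client programs that call the layer. Clients may use arithmetic, and the assertions may be arbitrary predicates on stores. A goal is *valid* if it holds for every $L[R]$. A finite set of calls is *realizable* if some $L[R]$ contains it.

**Definition 3.3 (Interface).** Let $\Delta$ be a contract for the layer's signature that every $L[R]$ satisfies. It is an *interface* for a goal if the goal holds in all models of $\Delta$. It is a *complete interface* if every finite subset of every model of $\Delta$ is realizable.

A deterministic contract *composes* if every valid goal, over every deterministic layer, has an interface.

A *$k$-impostor* is a behaviour that has a result for every invocation, and whose subsets of size at most $k$ are all realizable.

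**Lemma 3.4.**

1. A complete interface is an interface for every valid goal.
2. If, for every $k$, a goal fails in some $k$-impostor, then it has no interface. This remains true if interfaces may contain infinitely many call triples with arbitrary assertions, provided their arity is bounded.

*Proof.* For (1), a violation of a goal uses finitely many calls, so it can be replayed in some $L[R]$. For (2), a $k$-impostor satisfies every projectability claim and every call triple of arity at most $k$ that holds in all $L[R]$. ∎

## 4 The Composition Criteria

### 4.1 Well-Quasi-Orders and Chains

Fix a deterministic contract $\Sigma$. A set of data is *closed* in a model if invocations with arguments in the set return data in the set. An *embedding* between closed sets, possibly of different models, is an injection that commutes with all methods.

**Definition 4.1.** The contract $\Sigma$ is *well-quasi-ordered* (wqo) if both of the following hold:

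- In every model, every finite set lies in a finite closed set.
- In every infinite sequence of finite closed sets, coloured with a fixed finite set of colours, some member embeds into a later one, preserving colours.

The contract *has long chains* if some deterministic layer has a Boolean method $\psi(x,y,\bar z)$ with the following property. Draw an edge $x\to y$ between data values when $\psi(x,y,\bar z)$ holds for some $\bar z$. Then, for every $n$, some model has two values whose distance is finite and greater than $n$.

**Theorem 4.2.** If $\Sigma$ is wqo, every deterministic layer over $\Sigma$ has a complete interface. In particular, $\Sigma$ composes.

Determinism and termination let an interface inspect the layer's entire table on any bounded set of data. An argument of Pouzet [17] then bounds the size of the minimal impossible tables.

**Theorem 4.3.** If $\Sigma$ has long chains, it does not compose. The goal witnessing this is a unary triple about a data-independent client with one loop.

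This is the construction of Section 2.1, with $\psi$ in place of $y=t(x)$.

### 4.2 Contracts on Commands

A *command* is a method with exactly one data argument, which we can think of as the state it transforms. The *call graph* of a model is the undirected graph joining the argument of each call to its data results.

**Theorem 4.4.** For a deterministic contract $\Sigma$ whose methods are all commands, the following are equivalent:

1. $\Sigma$ composes.
2. Every deterministic layer over $\Sigma$ has a complete interface.
3. $\Sigma$ is wqo.
4. There is a bound on the length of simple paths in the call graphs of models of $\Sigma$.

The contract may have any arity, and its assertions may use negation and disjunction.

### 4.3 Equational Contracts

An *equational contract* is a deterministic contract given by finitely many equations between terms, over operations that take and return data. Each equation becomes a call triple with one component per occurrence of an operation, in the indirect style of [7]. Below, terms are compared modulo the equations.

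**Theorem 4.5.** An equational contract composes if and only if all of the following hold:

- **(E1)** Every operation depends on at most one of its arguments.
- **(E2)** There are finitely many terms in one variable.
- **(E3)** Of any two non-constant terms $a(x)$ and $b(x)$, one factors through the other: $a(x)=m(b(x))$ or $b(x)=m(a(x))$ for some term $m$.

In that case the contract is wqo, so every deterministic layer has a complete interface. Whether an equational contract composes is undecidable.

The theorem decides the laws used in [7], and some of their neighbours:

| Laws, besides determinism and termination | Composes? |
|---|---|
| None, for a command $t$ | No: (E2) fails |
| $t;t=t$ | Yes |
| $t_1;t_2=t_2;t_1$ | No: (E2) fails |
| $t_1,t_2$ commute and are idempotent | No: (E3) fails |
| $t_1,t_2$ commute and are involutions | Yes |
| `op` is associative, commutative, or both | No: (E1) fails |

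### 4.4 Comparators and Graphs

A *comparator* is a deterministic terminating method that returns $<$, $=$ or $>$ according to some total preorder. This is a contract of arity 3.

**Corollary 4.6.** Every deterministic layer over one comparator has a complete interface. The contract for two unrelated comparators does not compose.

*Proof.* A coloured finite total preorder is a word whose letters are multisets of colours. These words are wqo by Higman's lemma [13], so Theorem 4.2 applies.

With two comparators, compare integers by $\lfloor x/2\rfloor$ and by $\lfloor (x+1)/2\rfloor$. The test "one of them reports a tie" joins distinct integers exactly when they are consecutive. This gives long chains. ∎

**Corollary 4.7.** Let the models of a deterministic contract be simple graphs, given by one Boolean method. Suppose their finite induced subgraphs have bounded clique-width. Then the contract composes if and only if it is wqo.

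*Proof.* We use Theorems 5 and 6 of Dumas and Lopez [8]. A hereditary graph class of bounded clique-width is either wqo under every finite colouring, or existentially transduces all finite paths. The latter means that fixed existential formulas define the vertices and edges of any given path in some finitely coloured member of the class.

In the second case, use tags for the colours and for the vertex set of that member. Let $\psi$ check that its arguments lie in that set and evaluate the formulas, with $\bar z$ supplying the witnesses. This gives long chains. Now apply Theorems 4.2 and 4.3. ∎

### 4.5 Non-deterministic Layers

We now allow arbitrary contracts and arbitrary layers, without tags. A set of data *supports* a behaviour if every renaming that fixes the set pointwise preserves the behaviour.

**Theorem 4.8.** For any contract $\Sigma$, the following are equivalent:

1. Every layer over $\Sigma$ has a complete interface.
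2. Every valid goal, over every layer, has an interface.
3. For some $d$, every inclusion-maximal model of $\Sigma$ is supported by $d$ data values.

These conditions are decidable if $\Sigma$ declares no method projectable.

Inclusion in a behaviour supported by $\bar c$ is expressed by unary triples that mention $\bar c$. Condition 3 thus makes $\Sigma$ a finite disjunction of statements "for some constants $\bar c$, these Hoare triples hold", together with its projectability claims. The law "all calls return the same value" qualifies. Comparators and idempotent functions do not.

## 5 Discussion

### 5.1 The Running Example of LHC

The layers behind our negative results are built for the purpose. The program `f` of Example 1.1 was not. It has an integer counter and uses no tags, so it needs a separate argument. Consider this client:

```
C ≜ y := x; n := w + 1;
    while * do
      z := *;
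      assume f(w-1, y) = f(w-1, z) or f(w+1, y) = f(w+1, z);
      y := z; n := n + w + 1
    assume f(w, x) = f(w, y);
    a := f(n, x); b := f(n, y)
```

**Theorem 5.1.** The triple $\{w\ge2\}\ C\ \{a=b\}$ holds for every `op` satisfying the assumptions of Example 1.1. For every $k$, it fails in some $k$-impostor of `f`. It therefore does not follow from termination of `f` and any set of valid call triples about `f` of bounded arity.

Exporting `op` removes the obstacle, since the recursion $f(n+1,y)=\mathit{op}(f(n,y),y)$ has arity 3. But that publishes the definition of `f`, which a relational specification aims to avoid.

### 5.2 Scope of the Results

The negative results are semantic, so they apply to every sound logic. They also cover interfaces whose components are loop-free programs making boundedly many calls, since an impostor for large $k$ satisfies these too. Allowing loops in interfaces would trivialize the question, because a goal could be its own interface. Assertions that alternate quantifiers over runs are not covered.

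The positive results show that complete interfaces exist. They give no algorithm for finding them and no explicit bound on their arity. We also do not prove that Theorems 4.2 and 4.3 exhaust *all* deterministic contracts. We prove this for the classes in Theorem 4.4, Theorem 4.5 and Corollary 4.7.

## 6 Related Work

*Relational logics.* Cartesian Hoare Logic [19] verifies comparator laws at a fixed arity, and LHC [7] combines triples of different arities. Relational procedure contracts also appear in [3, 10]. Nagasamudram, Banerjee and Naumann [16] propose *entailment completeness*, which asks whether a logic derives all consequences of given triples. Our question is whether suitable triples exist at all. Relational Hyper Hoare Logic [5] is relatively complete for assertions with arbitrary quantifier alternation, a richer language than our interfaces. Data independence goes back to Wolper [20].

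*Hiding and finite axiomatizability.* Some hypersafety properties have no finite arity [4]. It is also classical that hiding can destroy finite axiomatizability. Examples are two-colourable graphs and, by a theorem of Mal'cev [14], semigroups embeddable in groups. Our contribution is to determine, within the classes above, the contracts over which this never happens.

*Well-quasi-orders.* The combinatorial core of Theorem 4.2 is Pouzet's theorem that hereditary classes that remain wqo under labelling have finitely many minimal excluded structures [17]. It generalizes work of Frasnay on linear orders [12]. We include the argument for completeness. Lemma A.1 is essentially due to Ding [6]. Paths as obstructions to labelled wqo are studied in [8]. Duron, Mählmann and Toruńczyk [9] show that hereditary graph classes that are wqo with two colours have bounded clique-width. A chain condition like (E3) occurs in Mustafin's work on the stability of monoid actions [15].

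## 7 Conclusion and Future Work

Whether hyper-triples can serve as interfaces depends on the laws assumed at the bottom of the stack. Over one comparator or one idempotent command, every deterministic data-independent layer has a finite complete specification. Over an associative operator or two comparators, some layer does not.

Two questions remain. Is every deterministic contract either wqo or equipped with long chains? And can complete interfaces over a comparator be computed? An algorithm would give complete relational specifications of comparison-based layers automatically.

## A Proofs

### A.1 Theorem 4.2

For a behaviour $B$ of the layer's signature and a finite set $A$ of data, let $B|A$ be the structure whose points are $A$ and whose facts are the calls of $B$ with all their data in $A$. Let $K$ be the class of structures isomorphic to some $L[R]|A$. It is closed under restriction and has members of every finite size.

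*Step 1: the finitely coloured members of $K$ are wqo.* Given a coloured $L[R]|A$, take a finite closed set containing $A$. Colour its points by their tags, their membership in $A$, and their original colour. A colour-preserving embedding between such sets maps runs of $L$ to runs of $L$. It is injective and each $L[R]$ is a total function, so it preserves and reflects the facts of $L[R]|A$.

*Step 2: obstructions have bounded size (Pouzet).* An *obstruction* is a finite structure outside $K$ whose proper restrictions all lie in $K$. Write $U\{X\}$ for the facts of $U$ whose set of data is exactly $X$.

For each obstruction $U$, order its points linearly. Order sets of points by $X<Y$ iff $\max(X\triangle Y)\in Y$. Choose $V\in K$ on the same points so that the least set $T$ with $U\{T\}\ne V\{T\}$ is as large as possible in this order. The size of $T$ is bounded by the signature. Colour each point $x$ by whether $x\in T$ and by the number of elements of $T$ below $x$.

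Suppose there are obstructions $U_1,U_2,\dots$ of strictly increasing size. Passing to a subsequence, assume that the $T_i$ have equal size and that the $U_i\{T_i\}$ agree under the order-preserving bijections. By Step 1 there are $i<j$ and a colour-preserving embedding $g:V_i\to V_j$.

The colours ensure that $g$ maps $T_i$ onto $T_j$ and preserves comparisons with members of $T_i$. Hence $X<T_i$ implies $g(X)<T_j$.

Let $V'$ be the pullback of $U_j$ along $g$. Since $g$ is not onto, $V'\in K$. For $X<T_i$,

$$V'\{X\}=g^{-1}U_j\{gX\}=g^{-1}V_j\{gX\}=V_i\{X\}=U_i\{X\}.$$

Also $V'\{T_i\}=U_i\{T_i\}$. This contradicts the choice of $V_i$. So obstructions have at most $b$ points, for some $b$.

*Step 3: the interface.* Let $k\ge2$ bound the number of invocations whose data arguments lie in a given set of $b$ values. Let $\Delta$ declare all methods projectable and forbid the unrealizable sets of at most $k$ calls. This family is closed under renaming, so $\Delta$ is a contract. Every $L[R]$ satisfies it.

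A model $B$ of $\Delta$ is a total function, since $k\ge2$. If $|A|\le b$, the at most $k$ calls of $B$ with arguments in $A$ lie in some $L[R]$. Then $B|A=L[R]|A\in K$. Thus no restriction of $B$ is an obstruction, and all its finite restrictions lie in $K$. Isomorphisms between finite structures extend to renamings, so every finite subset of $B$ is realizable. ∎

### A.2 Theorem 4.3

Add fresh tags $h$, *src* and *dst*. Export *start* and *stop* as in Section 2.1, and

$$\mathit{step}(x,y,\bar z)\triangleq\psi(x,y,\bar z)\wedge(h(x)\Rightarrow h(y)).$$

The goal has precondition True and postcondition False, for the client

```
assume start(x);
while * do (y, z̄ := *; assume step(x, y, z̄); x := y);
assume stop(x)
```

It is valid by the invariant $h(x)$.

Given $k$, take a model with values $s,t$ at finite distance greater than $k$. Let $B$ interpret *step* as $\psi$, *start* as $x=s$, and *stop* as $x=t$. The goal fails in $B$.

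Take at most $k$ calls of $B$, and set $\mathit{src}=\{s\}$ and $\mathit{dst}=\{t\}$. Let $h$ hold on the values reachable from $s$ along the chosen *step* calls that return true. There are at most $k$ of these, so $h(t)$ is false. This model realizes all the chosen calls. Hence $B$ is a $k$-impostor, and Lemma 3.4 applies. ∎

### A.3 Theorem 4.4

**Lemma A.1.** Consider finitely coloured finite sets with functions $u_1,\dots,u_p$. Suppose each set carries a rooted forest, of height at most $H$, in which $x$ and $u_i(x)$ always lie on a common branch. Then these structures are wqo under embeddings.

*Proof.* Label each node $x$ with its colour and depth. Record also, for each $i$ and each ancestor $y$ (including $x$, and identified by its depth), whether $u_i(x)=y$ and whether $u_i(y)=x$. There are finitely many labels.

By Higman's lemma and induction on $H$, the labelled forests are wqo under injections preserving labels, roots and parents. Such an injection commutes with each $u_i$, because the equation $u_i(x)=y$ is recorded at the deeper of $x$ and $y$. ∎

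In Theorem 4.4, (3)⇒(2)⇒(1) follow from Theorem 4.2 and Lemma 3.4. For the rest, split the methods into finitely many functions $u_1,\dots,u_p$ on data, and treat control results as colours.

*(4)⇒(3).* Every value reachable from $x$ is reachable by boundedly many applications of the $u_i$, so finite sets have finite closures. A depth-first search forest of the call graph on a finite closed set has bounded height, and every edge lies along a branch. Apply Lemma A.1.

*(1)⇒(4).* We use the following theorem [2]. For all $s$ and $n$, every graph with a sufficiently long simple path has either $K_{s,s}$ as a subgraph or an induced path on $n$ vertices.

In a call graph, any $v$ vertices span at most $pv$ edges, which excludes $K_{s,s}$ for $s>2p$. So if (4) fails, there are arbitrarily long induced paths. Tag one of them, and let $\psi(x,y)$ test that $x$ and $y$ are tagged and adjacent. This gives long chains, and (1) fails by Theorem 4.3. ∎

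### A.4 Theorem 4.5

Let $F$ be the free algebra for the equations on countably many generators. The contract has a model, so the generators are distinct. Thus $F$ is countably infinite and can be identified with a model. We show that the failure of each condition gives long chains.

*Failure of (E1).* Suppose $o(x,y,\bar z)$ depends on both $x$ and $y$. Choose distinct generators $\bar w,x_0,x_1,\dots$. Use three tags, marking the $x_i$, the entries of $\bar w$, and the elements $e_i=o(x_i,x_{i+1},\bar w)$. Let $\psi(x,y,\bar z)$ test that $x,y$ carry the first tag, that $\bar z$ carry the second, and that $o(x,y,\bar z)$ carries the third.

Every term equal to $e_i$ mentions both $x_i$ and $x_{i+1}$. So $\psi$ gives all edges $x_i\to x_{i+1}$ and joins only consecutive generators.

From now on assume (E1). Each operation $o$ is then a term $u_o$ in one variable, applied to one argument, or is a constant. Let $M$ be the monoid of terms in one variable, which is generated by the $u_o$. The elements of $F$ are the $m(x_i)$. Moreover, $m(x_i)=m'(x_j)$ holds iff $m=m'$ and either $i=j$ or $m$ is constant.

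*Failure of (E2).* Let $\psi(x,y)$ test that $y=u_o(x)$ for some $o$. Infinitely many elements are reachable from $x_0$, but only finitely many within any given distance.

*Failure of (E3).* Take non-constant $a\notin Mb$ and $b\notin Ma$. Identify $m(x_i)$ with $m(x_{i+1})$ when $i$ is even and $m\in Ma$, or when $i$ is odd and $m\in Mb$. The generated equivalence is a congruence, because $Ma$ and $Mb$ are left ideals. Neither ideal contains the identity, so the generators stay distinct and the quotient is a model.

For $i<j$, we now have $a(x_i)=a(x_j)$ exactly when $j=i+1$ and $i$ is even. The same holds for $b$ with $i$ odd. Tag the generators, and let $\psi(x,y)$ test that both are tagged and that $a(x)=a(y)$ or $b(x)=b(y)$. This defines an infinite path.

*Sufficiency.* By (E1) and (E2), finite sets have finite closures. Let $S$ be a nonempty finite closed set, and let $S_0$ be the set of values of constant terms. Put $y\preceq x$ when $y\in Mx$.

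Order $S$ by placing $S_0$ first, as a chain. Follow $\preceq$ on the rest, breaking ties linearly within each equivalence class. The predecessors of $x$ lie in $Mx$, and by (E3) they form a chain. We obtain a forest of height at most $|M|$ in which $x$ and $u_o(x)$ lie on a common branch. Lemma A.1 shows that the contract is wqo.

*Undecidability.* Read a finite group presentation as equations between commands, with one command for each generator and each inverse. Then $M$ is the presented group, and (E1) and (E3) hold. So the contract composes iff the group is finite. This is undecidable by the Adian–Rabin theorem [1, 18]. ∎

### A.5 Theorem 4.8

Let $\Sigma$ have arity $k$, with at most $r$ data values per call. A *switch* consists of a set $P(\bar c,\bar u)$ of fewer than $k$ calls and a single call $q(\bar c,\bar u)$. It is written with at most $kr+2$ data variables, with $\bar u$ nonempty, and must satisfy two conditions:

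- **(S1)** When all entries are distinct, $P(\bar c,\bar u)\cup\{q(\bar c,\bar u)\}$ is forbidden.
- **(S2)** For all $\bar c,\bar u_1,\dots,\bar u_n$ with distinct entries, and every $I\subseteq\{1,\dots,n\}$, some model contains $q(\bar c,\bar u_i)$ for all $i\in I$ and $P(\bar c,\bar u_i)$ for all $i\notin I$.

Lemma 3.4 gives (1)⇒(2). We show that (2) excludes switches, that the absence of switches gives (3), and that (3) gives (1).

*A switch refutes (2).* Define a method $\mathit{edge}(\bar c,\bar u,\bar v)$ that may always return false at once. It may instead check that $\bar c\bar u$ and $\bar c\bar v$ each have distinct entries, and replay $P$ at one of $\bar u,\bar v$ and $q$ at the other. It then returns true if all results match.

By (S1), no tuple has both $P$ and $q$ present in a model. So, for each $\bar c$, the true edges form a bipartite graph. Take a client that walks along true edges while tracking parity. The goal that it never returns to its starting tuple after an odd number of steps is valid.

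Now take all calls returning false, together with the true edges of one long odd cycle of disjoint tuples. The goal fails in this behaviour. Any finite set of its calls that omits an edge of the cycle is realizable: two-colour the remaining path and apply (S2). This gives impostors for every arity.

*Failure of (3) gives a switch.* In a maximal model $R$, take a maximal family of disjoint transpositions that do not preserve $R$. The values they move support $R$. Indeed, all transpositions of other values preserve $R$, and each call contains finitely many values. So if (3) fails, such families $\tau_i=(a_i\ b_i)$ can be arbitrarily large.

Choose $e_i\in R$ with $\tau_ie_i\notin R$. Adding a call preserves projectability. By maximality there is therefore $P_i\subseteq R$, of size less than $k$, such that $P_i\cup\{\tau_ie_i\}$ is forbidden.

List $a_i$, $b_i$ and the data of $e_i$ and $P_i$ in a tuple without repetitions. Apply the sunflower lemma [11], which says that a large enough family of bounded-size sets has many members with a common pairwise intersection. Together with the pigeonhole principle, it gives arbitrarily many indices with a common shape and tuples $\bar c\bar u_i$, where the $\bar u_i$ are pairwise disjoint. The transpositions are disjoint, so $a_i$ and $b_i$ occur in $\bar u_i$. Write $P_i=P(\bar c,\bar u_i)$ and $\tau_ie_i=q(\bar c,\bar u_i)$.

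For any set $I$ of these indices, the renamed model $(\prod_{i\in I}\tau_i)R$ contains $\tau_ie_i$ for $i\in I$ and $P_i$ for $i\notin I$. There are finitely many shapes, so one of them occurs with arbitrarily many indices. By closure under renaming, it is a switch.

*(3) implies (1).* Every model extends to a maximal one, because forbidden sets are finite. Only finitely many behaviours are supported by a given tuple. So the maximal models are the $R_j(\bar c)$, for finitely many schemes $j$ and all tuples $\bar c$ of $d$ distinct values. Put $N_j(\bar c)=L[R_j(\bar c)]$. These families commute with renaming, and a finite set is realizable iff some $N_j(\bar c)$ contains it.

Let $X$ be finite and unrealizable, and fix $j$. Let $r'$ bound the number of data values in a call of the layer. Put $\beta(0)=1$ and $\beta(n)=1+nr'\beta(n-1)$.

We claim the following for every assignment $\alpha$ of distinct values to all but $n$ positions of $\bar c$. Some subset of $X$ of size at most $\beta(n)$ lies in no $N_j(\bar c)$ with $\bar c$ extending $\alpha$.

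Complete $\alpha$ to $\bar c^*$ with fresh values, and choose $e\in X\setminus N_j(\bar c^*)$. Suppose $\bar c$ extends $\alpha$ and its new entries avoid $e$. Then a renaming fixes $e$ and sends $\bar c^*$ to $\bar c$, so $e\notin N_j(\bar c)$. Every other extension of $\alpha$ extends one of at most $nr'$ assignments that give one more position a value from $e$. Induction on $n$ proves the claim.

Take $n=d$ and the union over $j$. This shows that every unrealizable finite set has an unrealizable subset of bounded size. Forbidding these subsets gives a complete interface.

*Decidability.* With no projectable methods, a set of calls lies in a model iff it has no forbidden subset. Forbidden sets have at most $k$ calls, so it suffices to check (S2) for $n=k$. There are finitely many candidate switches. ∎

## B Case Study: Proof of Theorem 5.1

Write $\oplus$ for `op` and $\hat y=0\oplus y$. The values $\hat y$ form a commutative monoid with identity $0$, and $f(n,y)=n\hat y$ for $n\ge0$.

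### B.1 The Client Is Correct

Suppose `y` takes the values $x_0,\dots,x_{m-1}$. The case $m=1$ is trivial, so let $m\ge2$ and read indices modulo $m$. The `assume` statements give $w_i\hat x_i=w_i\hat x_{i+1}$, where $w_i\in\{w-1,w+1\}$ for $i<m-1$ and $w_{m-1}=w$. With $N=m(w+1)$, we must show $N\hat x_{m-1}=N\hat x_0$.

We use a token argument familiar from Petri nets. Put $N$ tokens on place $m-1$. Firing edge $i$ moves $w_i$ tokens from place $i$ to place $i+1$. If a token on place $i$ stands for $\hat x_i$, firing preserves the sum of the tokens.

Give each edge $i<m-1$ a quota of $N(w^2-1)$ tokens to carry, and the last edge a quota of $Nw^2$. Each quota is a multiple of its edge's weight. Meeting all quotas leaves all $N$ tokens on place $0$. It remains to show that, while some quota is unmet, an edge with unmet quota can fire.

- If no quota is met, then $\sum_i w_i\le N$ implies that some place $i$ holds at least $w_i$ tokens.
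- Otherwise, some edge $i$ has unmet quota while edge $i-1$ has met its own. Place $i$ then holds its final amount plus all that edge $i$ must still carry, which is at least $w_i$.

### B.2 The Impostor

Given $k$, take $m>2k$ with $m\ge3$. Put $w=2m$ and $N=m(w+1)$. Let $w_i=w+(-1)^i$ for $i<m-1$, and $w_{m-1}=w$. Adjacent weights are coprime, and their product is at least $w(w-1)>N$. So no $d$ with $1\le d\le N$ is divisible by two adjacent weights.

Take the pairs $(d,i)$ with $1\le d\le N$, and identify $(d,i)$ with $(d,i+1)$ when $w_i\mid d$. Each class $[d,i]$ has at most two members. Name the classes, and one further value $\infty$, by distinct nonzero integers. For $n\ge1$, define

$$B(n,[d,i])=\begin{cases}[nd,i]&\text{if }nd\le N,\\ \infty&\text{otherwise,}\end{cases}\qquad B(n,\infty)=\infty.$$

In all other cases let $B$ return $0$.

With $B$ in place of `f`, the client can walk through $[1,0],\dots,[1,m-1]$ and pass every `assume`. It ends with $a=[N,0]$ and $b=[N,m-1]$. These differ, because $w\nmid N$.

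Now take at most $k$ calls of $B$. Their second arguments and results comprise at most $2k$ values, which we call *mentioned*. Choose an edge $e$ such that no mentioned value is a two-member class across $e$.

Let $S$ be the commutative monoid with generators $g_0,\dots,g_{m-1}$ and relations $w_ig_i=w_ig_{i+1}$ for $i\ne e$. The relations preserve total degree. We can therefore collapse all elements of degree above $N$ into one absorbing element, without identifying any others. Then $S$ is finite.

Suppose $dg_i=d'g_j$ with $1\le d,d'\le N$. Then $d=d'$. The edges other than $e$ form a path. For each of them, the number of generator occurrences on one side of it is invariant modulo its weight. So every weight between $i$ and $j$ on that path divides $d$, which gives $[d,i]=[d,j]$.

Map each mentioned class $[d,i]$ to $dg_i$, map $\infty$ to the absorbing element, and map $0$ to the identity. This map is well defined by the choice of $e$, and injective by the previous paragraph. Extend its inverse to an injection $\sigma:S\to\mathbb Z$, using unmentioned integers for the remaining elements. Let $\rho:\mathbb Z\to S$ invert $\sigma$ on its image and send all other integers to the identity. Define

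$$\mathit{op}(x,y)=\sigma(\rho(x)+\rho(y)).$$

This operation is total, deterministic, associative and commutative, and $\mathit{op}(0,0)=0$. It gives $f(n,y)=\sigma(n\rho(y))$ for $n\ge1$, and $0$ otherwise. That agrees with $B$ on the chosen calls, so $B$ is a $k$-impostor. ∎
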